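\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{exam}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Jac}{\mathrm{Jac}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Reflection Groups \& the Whitney Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The basic invariants of a finite reflection group embed its orbit space in $\RR^n$. For the symmetric group, Kostov proved that the image has the Whitney property: its inner and Euclidean distances are comparable on bounded sets. The same has been asserted for all reflection groups, on the strength of a lemma since found to be false. We settle the question. The Whitney property holds if and only if the Coxeter diagram does not contain $D_5$. For irreducible groups, the same condition decides whether the Arnold--Givental--Kostov contractibility theorem holds. For $D_n$, $n\ge4$, the optimal H\"older exponent of the inner distance is exactly $4/n$.
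\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $W$ be a finite reflection group acting on a Euclidean space $V$ of dimension $n$, and let $\pi=(\pi_1,\dots,\pi_n)$ be a system of homogeneous basic invariants. The set $\Omega=\pi(V)\subseteq\RR^n$ is a model of the orbit space, and invariant functions on $V$ are the same thing as functions on $\Omega$. Calculus on $\Omega$ is delicate because its boundary has cusps. The classical remedy is due to Whitney \cite{whitney}. If nearby points of a domain can be joined inside it by paths of length comparable to their distance, then functions that are differentiable up to the boundary extend to $\RR^n$ with no loss of derivatives. In this article we determine the groups for which $\Omega$ admits such paths.

Our approach comes from Arjevani's study of symmetry breaking critical points \cite{arjevani}. There, an invariant function is analyzed through the arcs along which its level sets are tangent to spheres. The arcs are located in fixed point spaces, a degree count shows that there are no others, and isotropy forces the Hessian into a block form. We apply this to the basic invariants themselves. When symmetry accounts for all the tangencies, $\Omega$ is built up one coordinate at a time from regions between Lipschitz graphs. When two inequivalent arcs both consist of local minimizers, $\Omega$ has two horns that are much closer in $\RR^n$ than they are in $\Omega$.

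\section{Main results: orbit spaces and their inner distance}
We state the results here and prove them in Sections~\ref{sec:tan} and~\ref{sec:groups}. The degrees $d_i=\deg\pi_i$ are listed in nondecreasing order and $C$ is a closed chamber. We write $d_\Omega(a,b)$ for the infimum of the lengths of paths in $\Omega$ from $a$ to $b$.

\begin{definition}\label{def:main}\phantom{}
\begin{enumerate}[leftmargin=*]
\item The orbit space is \emph{$p$-regular}, $p\ge1$, if on each bounded subset of $\Omega$ there is a constant $K$ with
\[
d_\Omega(a,b)\le K\|a-b\|^{1/p}.
\]
The \emph{Whitney exponent} $p(W)$ is the infimum of such $p$. The \emph{Whitney property} is $1$-regularity.
\item Let $W$ be irreducible, $d\ge 2$ and $x\in C$. The \emph{Vandermonde variety} of degree $d$ through $x$ is
\[
\{y\in C~|~\pi_i(y)=\pi_i(x)\text{ whenever }d_i\le d\}.
\]
\end{enumerate}
\end{definition}
Two systems of basic invariants differ by a graded polynomial automorphism of $\RR^n$, so these notions do not depend on $\pi$. The orbit space of a product is the product of the orbit spaces, so it is enough to treat irreducible groups.

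For the symmetric group, $\Omega$ is the set of real-rooted monic polynomials. The question of its Whitney property goes back to Ball's work on isotropic functions \cite{ball}. Arnold \cite{arnold}, Givental \cite{givental} and Kostov \cite{kostov} showed that its Vandermonde varieties are contractible, and Kostov deduced the Whitney property. The contractibility theorem is now a basic tool in the study of symmetric semialgebraic sets, see e.g.\ \cite{basuriener,abdr}.

Givental stated the underlying lemma on Jacobian minors for all finite reflection groups, without proof. Barban\c{c}on \cite{barbancon} used a statement of the same kind to assert the Whitney property in general. Friedl, Riener and Sanyal \cite[Example 1 and Remark 1]{frs} then observed that both statements on minors fail for $D_5$. As far as we know, it has remained open whether the conclusions hold. The following notion shows where to look.

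\begin{definition}[\cite{arjevani}]
The \emph{tangency set} $\mho(g)$ of a $C^1$ function $g$ on $V$ consists of the points $x$ at which $\nabla g(x)$ and $x$ are linearly dependent. A \emph{tangency arc} is a curve in $\mho(g)$ issuing from the origin.
\end{definition}

\begin{exam}\label{exam:dn}
For $D_n$, $n\ge4$, we take the basic invariants
\[
s_j=x_1^{2j}+\dots+x_n^{2j}\quad(1\le j\le n-1),\qquad e=x_1\cdots x_n.
\]
The set $\mho(s_2)$ consists of the vectors whose nonzero entries have equal modulus. The minimum of $s_2$ on spheres is attained along the arcs $t(\pm1,\dots,\pm1)$. These form one orbit under $B_n$, but two under $D_n$. Let
\[
a^\pm_t=\pi\bigl(t(1,\dots,1,\pm1)\bigr),\qquad t>0.
\]
The two points differ only in the coordinate $e$, so $\|a^+_t-a^-_t\|=2t^n$. Now consider the polynomial
\begin{equation}\label{eq:phi}
\Phi=\frac{s_1^2}{n-1}-s_2 .
\end{equation}
We have $\Phi(a_t^\pm)=nt^4/(n-1)$. On $\Omega\cap\{e=0\}$ some $x_i$ vanishes, and so $\Phi\le0$ by the Cauchy--Schwarz inequality. Every path in $\Omega$ from $a^+_t$ to $a^-_t$ meets $\{e=0\}$. Since $\Phi$ is Lipschitz on bounded sets, $d_\Omega(a_t^+,a_t^-)\ge ct^4$ for some $c>0$ and all small $t$. Therefore $p(D_n)\ge n/4$.
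\end{exam}

Thus the general assertion is false. Our first theorem says that $D_5$ is the only obstruction.

\begin{thm}[Classification]\label{thm:class}
For an irreducible finite reflection group $W$ the following are equivalent.
\begin{enumerate}[leftmargin=*]
\item The orbit space has the Whitney property.
\item All Vandermonde varieties are contractible.
\item All Vandermonde varieties are connected.
\item The Coxeter diagram does not contain $D_5$. That is, $W$ has type $A_n$, $B_n$, $D_4$, $F_4$, $H_3$, $H_4$ or $I_2(m)$.
\end{enumerate}
\end{thm}

The second says that the pairs of points in Example~\ref{exam:dn} are the worst possible.

\begin{thm}[Exponents]\label{thm:exp}
For $n\ge4$ the orbit space of $D_n$ is $p$-regular if and only if $p\ge n/4$. Moreover,
\[
p(E_6)\ge \tfrac43,\qquad p(E_7)\ge \tfrac32,\qquad p(E_8)\ge \tfrac74 .
\]
\end{thm}

In particular, no H\"older exponent serves all reflection groups. The two theorems give $p(W)$ for every irreducible group other than $E_6$, $E_7$ and $E_8$. For these three we prove only the lower bounds.

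\section{Applications}

\subsection{Extension of differentiable functions}
Let $C^r(\Omega)$ be the space of continuous functions on $\Omega$ that are $C^r$ in the interior and whose derivatives of order at most $r$ extend continuously to $\Omega$. The failure of the Whitney property is accompanied by an actual loss of derivatives.

\begin{prop}
Let $W=D_n$, $n\ge5$, and let $r,k$ be positive integers with $k>4r/n$. Then some $F\in C^r(\Omega)$ has no extension in $C^k(\RR^n)$.
\end{prop}
\begin{proof}
Choose $\sigma$ with $r<\sigma<nk/4$. With $\Phi$ as in \eqref{eq:phi}, put $F=\Phi^\sigma$ on $\Omega\cap\{\Phi>0,\,e>0\}$ and $F=0$ on the rest of $\Omega$. The former set is open and closed in $\Omega\cap\{\Phi>0\}$, and $\max\{\Phi,0\}^\sigma$ is a $C^r$ function whose $r$-jet vanishes where $\Phi=0$. Hence $F\in C^r(\Omega)$.

The function $F$ vanishes near $a_t^-$, and $\Omega$ is the closure of its interior. A $C^k$ extension would thus have zero $k$-jet at $a^-_t$, giving $F(a_t^+)=O(t^{nk})$ as $t\to0$. But $F(a^+_t)$ is a positive multiple of $t^{4\sigma}$.
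\end{proof}

\subsection{Isotropic functions and Lie algebras}
By the signed singular value decomposition, the orbit space of $D_n$ is the image of the real $n\times n$ matrices under
\[
A\mapsto\bigl(\mathrm{tr}(A^\top A),\dots,\mathrm{tr}((A^\top A)^{n-1}),\det A\bigr).
\]
These are the basic invariants of $SO(n)\times SO(n)$. Their image therefore has the Whitney property exactly when $n\le4$.

Similarly, Chevalley's restriction theorem identifies the orbit space of the adjoint representation of a compact simple Lie algebra with that of its Weyl group. It has the Whitney property unless the algebra is $\mathfrak{so}(2n)$ with $n\ge5$, $\mathfrak e_6$, $\mathfrak e_7$ or $\mathfrak e_8$.

\section{The tangency sets of a system of invariants}\label{sec:tan}

\subsection{Preliminaries}\label{sec:pre}
From now on $V^W=0$. We use the following standard facts, see \cite{humphreys}. The map $\pi:C\to\Omega$ is a homeomorphism, and both spaces are identified with $V/W$. The Jacobian of $\pi$ is a nonzero multiple of the product of the positive roots.

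A \emph{flat} is an intersection of mirrors, $V$ included. The isotropy group $W_x$ is generated by the reflections fixing $x$, and its fixed point space $X$ is the smallest flat containing $x$. We put
\[
\nu(x)=\dim X .
\]
The group $W_x$ is a product of irreducible reflection groups, acting on the summands of an orthogonal decomposition $X^\perp=V_1\oplus\dots\oplus V_l$. A $W_x$-invariant quadratic form on $X^\perp$ is therefore a linear combination of the squared norms on the $V_j$.

For a flat $X$ of dimension $m\ge1$, let $Q_X$ be the product of linear forms on $X$ defining the $(m-1)$-dimensional flats in $X$, one form for each. The gradient of an invariant function at $x$ is fixed by $W_x$. So if $g_1,\dots,g_m$ are invariant polynomials, the Jacobian determinant $\Jac_X(g_1,\dots,g_m)$ of their restrictions to $X$ vanishes on every smaller flat in $X$. Consequently,
\begin{equation}\label{eq:div}
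Q_X\ \text{ divides }\ \Jac_X(g_1,\dots,g_m).
\end{equation}

We need the handle theorem of equivariant Morse theory \cite{wasserman}. Let a finite group $W$ act on a compact manifold and preserve a Morse function. On crossing a critical value, the sublevel set changes, up to equivariant homotopy, by attaching $W\times_{W_x}D(N_x^-)$ along its boundary for each critical orbit $Wx$ at that level. Here $D(N_x^-)$ is the unit disc in the negative eigenspace of the Hessian at $x$.

\emph{Definable} refers to the o-minimal structure $\RR_{\exp}$ \cite{vddm}. We use only dimension theory. Definable maps do not raise dimension. A generic segment in $\RR^k$ meets a given definable set of dimension less than $k$ in finitely many points. A polygonal path with endpoints outside a closed definable set of dimension at most $k-2$ can be moved off that set with an arbitrarily small change in position and length.

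\subsection{Regular systems}
We shall replace the spheres in the definition of $\mho$ by the common level sets of several invariants. The following condition says that the resulting tangencies are only those forced by \eqref{eq:div}. Nonpolynomial functions are allowed because they are needed for $D_n$.

\begin{definition}\label{def:reg}
A system $f=(f_1,\dots,f_n)$ of $W$-invariant, analytic, definable functions on $V$ is \emph{regular} if
\begin{enumerate}[leftmargin=*]
\item[(a)] $f_1$ is proper and strictly increasing along rays from the origin;
\item[(b)] for every flat $X$ of dimension $m\ge1$ we have $\Jac_X(f_1,\dots,f_m)=u_XQ_X$, where $u_X$ is continuous and nowhere zero on $X\setminus\{0\}$.
\end{enumerate}
\end{definition}
We write $f^k=(f_1,\dots,f_k)$. For $c\in\RR^k$, we denote the compact set $(f^k)^{-1}(c)\subseteq V$ by $M(c)$.

\begin{lemma}\label{lem:tan}
Let $f$ be regular and $1\le k\le n$.
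\begin{enumerate}[leftmargin=*]
\item If $\nu(x)\ge k$, then $f^k$ is a submersion at $x$.
\item Suppose $\nu(x)=k<n$, and let $X$ be the smallest flat containing $x$. Then $M(f^k(x))$ has tangent space $X^\perp$ at $x$, and
\begin{equation}\label{eq:lambda}
\nabla f_{k+1}(x)=\sum_{i=1}^k\lambda_i(x)\nabla f_i(x)
\end{equation}
for a unique $\lambda(x)\in\RR^k$. The critical point $x$ of $f_{k+1}$ on $M(f^k(x))$ is nondegenerate.
\end{enumerate}
\end{lemma}
\begin{proof}
If $X$ is the smallest flat containing $x\ne0$, then $Q_X(x)\neq0$. So (b) shows that the first $\nu(x)$ gradients form a basis of $X$. This gives everything except nondegeneracy.

Put $g=f_{k+1}-\sum_i\lambda_i(x)f_i$, with $x$ fixed. The Hessian in question is the restriction of $\nabla^2g(x)$ to $X^\perp$. It acts on each $V_j$ as a scalar $h_j$. Choose a unit vector $v\in V_j$ spanning a flat of the reflection group of $V_j$. Then $Y=X\oplus\RR v$ is a flat of $W$. Since $\nabla g(x)=0$ and $\inner{\nabla f_i(x),v}=0$, we find
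\begin{align*}
\Jac_Y(f^{k+1})(x+sv)&=\Jac_Y(f_1,\dots,f_k,g)(x+sv)\\
&=s\,h_j\,\Jac_X(f^k)(x)+O(s^2).
\end{align*}
The only $k$-dimensional flat through $x$ is $X$, so $Q_Y(x+sv)$ has a simple zero at $s=0$. By (b), $h_j\ne0$.
\end{proof}

\subsection{Regularity and the Whitney property}
Fix $R>f_1(0)$ and put $\Omega_k=f^k(\{f_1\le R\})$, a compact subset of $\RR^k$.

\begin{prop}\label{prop:tower}
Let $f$ be regular. Suppose that $\|\lambda(x)\|\le L$ whenever $1\le\nu(x)<n$ and $f_1(x)<R$.
\begin{enumerate}[leftmargin=*]
\item Any $a,b\in\Omega_n$ are joined in $\Omega_n$ by a path of length at most $K\|a-b\|$, where $K$ depends only on $n$ and $L$.
\item For $1\le k<n$, the set $\Omega_{k+1}$ is the closed region between the graphs of two continuous functions on $\Omega_k$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\Delta_k$ be the set of $c\in\RR^k$ such that $(c_1,\dots,c_j)=f^j(x)$ for some $j\le k$ and some $x$ with $\nu(x)<j$. Let $Z_k=f^k(\{\nu\le k-2\})$. Both sets are closed and definable, with $\dim\Delta_k\le k-1$ and $\dim Z_k\le k-2$. For $k<n$ and $c\in\Omega_k$, let $\alpha_k(c)$ and $\beta_k(c)$ be the minimum and the maximum of $f_{k+1}$ on $M(c)$.

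\medskip\noindent\emph{Step 1. For $c\in\Omega_k\setminus\Delta_k$, the space $M(c)/W$ is acyclic. If $k<n$, then $f_{k+1}|_{M(c)}$ has one orbit of local minima and one orbit of local maxima.}

For $k=1$, condition (a) shows that $M(c)/W$ is homeomorphic to a simplex. Suppose that $M(c)/W$ is acyclic and $k<n$. By Lemma~\ref{lem:tan}, $M(c)$ is a compact manifold and $f_{k+1}$ is a Morse function on it, whose critical points are the points with $\nu=k$. At such a point $N_x^-$ is a sum of some of the $V_j$. If $N_x^-\ne0$, the quotient of its unit sphere by $W_x$ is a simplex, and $D(N^-_x)/W_x$ is the cone on that simplex. Attaching it does not change homology.

So the quotient of a regular sublevel set has the homology of a discrete set, with one point for each orbit of local minima that it contains. Since $M(c)/W$ is acyclic, there is just one such orbit, and all these quotients are acyclic or empty. The same holds for maxima and superlevel sets. If $(c,t)\in\Omega_{k+1}\setminus\Delta_{k+1}$, then $t$ is a regular value, and the Mayer--Vietoris sequence shows that $M(c,t)/W$ is acyclic. This completes the induction.

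\medskip
We now define $G_1=(f_1(0),R)$ and
\[
G_{k+1}=\{(c,t)~|~c\in G_k,\ \alpha_k(c)<t<\beta_k(c)\}\setminus Z_{k+1},
\]
and prove the following by induction on $k$.
\begin{enumerate}[leftmargin=2.5em]
\item[(i)] $G_k$ is open in $\RR^k$ and contained in $\Omega_k$, and $(f^k)^{-1}(G_k)$ is dense in $\{f_1\le R\}$.
\item[(ii)] Any $a,b\in G_k$ are joined by a polygonal path in $G_k$ of length at most $K_k\|a-b\|$, where $K_1=1$ and $K_{k+1}=(1+L)K_k+2$.
\item[(iii)] If $k<n$, then $\alpha_k<\beta_k$ on $G_k$, and both functions are $L$-Lipschitz on every segment in $G_k$.
\end{enumerate}
For $k=1$, (i) and (ii) are clear.

\medskip\noindent\emph{Step 2. Statement \textup{(iii)} holds for $k$, given \textup{(i)} for $k$ and, if $k\ge2$, \textup{(iii)} for $k-1$.}

Let $c\in G_k$ and $x\in M(c)$. We claim that $f^k$ maps neighborhoods of $x$ onto neighborhoods of $c$. This is clear if $\nu(x)\ge k$. Otherwise $k\ge2$ and $\nu(x)=k-1$, since $x\ne0$ and $c\notin Z_k$. Write $c=(c',t)$. By Lemma~\ref{lem:tan}, $x$ is a nondegenerate critical point of $f_k$ on $M(c')$.

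Suppose that it is a local maximum. It then continues to a local maximum $x(c'')$ on $M(c'')$ for $c''$ near $c'$. For $c''\notin\Delta_{k-1}$, Step 1 gives $f_k(x(c''))=\beta_{k-1}(c'')$. Letting $c''\to c'$ gives $t=\beta_{k-1}(c')$, contrary to $c\in G_k$. A local minimum is excluded in the same way, so $x$ is a saddle. Taking $f^{k-1}$ as part of a coordinate system at $x$, the claim follows from the intermediate value theorem. Together with properness, the claim shows that $\alpha_k$ and $\beta_k$ are continuous on $G_k$.

Next we show that $M(c)$ contains a point with $\nu>k$. If $\nu(x)\le k$, then $x$ is not isolated in $M(c)$: either it is a saddle as above, or $M(c)$ is a manifold of dimension $n-k>0$ near $x$. By Lemma~\ref{lem:tan}(2), the other points of $M(c)$ near $x$ lie outside the smallest flat containing $x$, and so have larger $\nu$. After at most two such moves we have $\nu>k$. There $f^{k+1}$ is a submersion, and so $\alpha_k(c)<\beta_k(c)$.

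Finally, near a point of $G_k\setminus\Delta_k$ the finitely many critical points of $f_{k+1}|_{M(c)}$ depend smoothly on $c$. By \eqref{eq:lambda}, the gradient of the critical value at $x$, as a function of $c$, is $\lambda(x)$. Hence $\alpha_k$ and $\beta_k$ are locally $L$-Lipschitz on $G_k\setminus\Delta_k$. By continuity they are $L$-Lipschitz on segments in $G_k$ that meet $\Delta_k$ finitely often, and then on all segments in $G_k$.

\medskip\noindent\emph{Step 3. Statements \textup{(i)} and \textup{(ii)} hold for $k+1$, given \textup{(i)--(iii)} for $k$.}

The set $G_{k+1}$ is open by (iii). For $c\in G_k\setminus\Delta_k$, the space $M(c)/W$ is connected, so $\{c\}\times[\alpha_k(c),\beta_k(c)]\subseteq\Omega_{k+1}$. Since $\Omega_{k+1}$ is closed, this holds for all $c\in G_k$. The points $x$ with $\nu(x)=n$, $f^k(x)\in G_k$ and $f^{k+1}(x)\notin Z_{k+1}$ are dense in $\{f_1\le R\}$. At these points $f^{k+1}$ is a submersion, so they are mapped into $G_{k+1}$. This proves (i).

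Let $(c,t)\ne(\tilde c,\tilde t)$ lie in $G_{k+1}$. Let $\gamma:[0,1]\to G_k$ be a constant speed polygonal path from $c$ to $\tilde c$, of length $\ell\le K_k\|c-\tilde c\|$. For small $\eta>0$, let $\tau(s)$ be the point of the interval
\[
[\alpha_k(\gamma(s))+\eta,\ \beta_k(\gamma(s))-\eta]
\]
closest to $(1-s)t+s\tilde t$. Then $\tau(0)=t$ and $\tau(1)=\tilde t$, and $\tau$ is Lipschitz with constant $\max\{L\ell,|t-\tilde t|\}$. The path $(\gamma,\tau)$ lies in the open region between the graphs and has length at most $(1+L)\ell+|t-\tilde t|$. Replace it by a close inscribed polygon and move that off $Z_{k+1}$. This proves (ii).

\medskip
By (i), $\Omega_k$ is the closure of $G_k$. Assertion (1) now follows from (ii) and the Arzel\`a--Ascoli theorem. By (ii) and (iii), $\alpha_k$ and $\beta_k$ are $LK_k$-Lipschitz on $G_k$. They thus extend continuously from $G_k$ to $\Omega_k$, and the closure of $G_{k+1}$ is the region between the graphs of the extensions. This is (2).
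\end{proof}

\begin{rem}
The plan of the proof, Morse theory on successive level sets followed by lifting of paths between graphs, is the one used for the symmetric group in \cite{arnold,givental,kostov}. Conditions on minors close to (b) appear in \cite{barbancon,av}. What we need beyond those works is a constant that depends on the system only through $L$, because in Section~\ref{sec:dn} the proposition is applied to a degenerating family of systems.
\end{rem}

\begin{cor}\label{cor:reg}
Let $W$ be irreducible with $\pi_1=\|x\|^2$. If $\pi$ is regular, then $\Omega$ has the Whitney property and all Vandermonde varieties are contractible.
\end{cor}
\begin{proof}
On a flat $X$ of dimension $k$, Cramer's rule and \eqref{eq:div} express $\lambda_i$ as a polynomial divided by $u_X$. This quotient is continuous on $X\setminus\{0\}$ and homogeneous of degree $d_{k+1}-d_i\ge0$. It is therefore bounded on bounded sets, and Proposition~\ref{prop:tower} applies for every $R$. Part (1) is the Whitney property. A Vandermonde variety is homeomorphic to a fiber of a projection $\Omega_n\to\Omega_k$. By part (2), it can be contracted one coordinate at a time, starting with the last.
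\end{proof}

\subsection{Disconnected level sets}
The converse direction rests on a scaling argument.

\begin{lemma}\label{lem:scale}
Suppose that a Vandermonde variety of degree $d$ is disconnected, and let $d'$ be the least of the degrees $d_i>d$. Then $p(W)\ge d'/d$.
\end{lemma}
\begin{proof}
Let $x$ and $x'$ lie in different components. The variety is the decreasing intersection of the compact sets
\[
N_\eta=\{y\in C~|~|\pi_i(y)-\pi_i(x)|\le\eta\text{ whenever }d_i\le d\},\qquad\eta>0.
\]
So $x$ and $x'$ lie in different components of some $N_\eta$. For $0<t\le1$, a path in $\Omega$ from $\pi(tx)$ to $\pi(tx')$ lifts to $C$, and the lift must leave $tN_\eta$. Thus some coordinate with $d_i\le d$ changes by at least $\eta t^{d_i}\ge\eta t^d$. On the other hand, $\|\pi(tx)-\pi(tx')\|=O(t^{d'})$.
\end{proof}

\section{The tangency sets of the irreducible groups}\label{sec:groups}

\subsection{Arcs with irreducible isotropy}
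Let $W$ be irreducible of rank $n\ge3$, and let $g$ be a homogeneous invariant of degree $d=d_2$. Denote by $\bar g$ its mean on the unit sphere.

\begin{lemma}\label{lem:axis}
Let $v$ be a unit vector such that $W_v$ acts irreducibly on $v^\perp$. Then $\RR v\subseteq\mho(g)$. On the unit sphere, $v$ is a strict local maximum of $g$ if $g(v)>\bar g$, and a strict local minimum if $g(v)<\bar g$.
\end{lemma}
\begin{proof}
By $W_v$-invariance, the spherical gradient at $v$ vanishes and the spherical Hessian is a scalar. The harmonic components of $g$ are invariant, and invariants of degree less than $d$ are polynomials in $\|x\|^2$. So $g-\bar g$ is a spherical harmonic of degree $d$. The trace of the Hessian is therefore $-d(d+n-2)(g(v)-\bar g)$.
\end{proof}

We apply this to $g(x)=\sum_\alpha\inner{\alpha,x}^d$, where $\alpha$ runs over the $N$ roots, scaled to unit length. For $F_4$ we use the long roots only. Then
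\[
\bar g=\frac{N\,(d-1)!!}{n(n+2)\cdots(n+d-2)}.
\]
Table~\ref{table:axes} lists the values that we need. In each case $g$ is nonconstant on the sphere, and we take it as $\pi_2$.

\begin{table}[h]
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cccclcc}
\toprule
$W$ & $d$ & $\bar g$ & $W_v$ & $\inner{\alpha,v}>0$ (multiplicity) & $g(v)$ & type\\
\midrule
$F_4$ & 6 & $\frac{15}{8}$ & $C_3$ & $1\,(1),\ \frac12\,(8)$ & $\frac94$ & max\\
 & & & $B_3$ & $\frac1{\sqrt2}\,(6)$ & $\frac32$ & min\\
$H_4$ & 12 & $\frac{1980}{512}$ & $H_3$ & $1\,(1),\ \frac\phi2\,(12),\ \frac12\,(20),\ \frac1{2\phi}\,(12)$ & $\frac{1995}{512}$ & max\\
$E_7$ & 6 & $\frac{30}{11}$ & $D_6$ & $1\,(1),\ \frac12\,(32)$ & $3$ & max\\
 & & & $A_6$ & $\frac2{\sqrt7}\,(7),\ \frac1{\sqrt7}\,(35)$ & $\frac{138}{49}$ & max\\
$E_8$ & 8 & $\frac{15}{8}$ & $D_7$ & $\frac2{\sqrt8}\,(14),\ \frac1{\sqrt8}\,(64)$ & $\frac{57}{32}$ & min\\
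 & & & $A_7$ & $\frac34\,(8),\ \frac12\,(28),\ \frac14\,(56)$ & $\frac{933}{512}$ & min\\
\bottomrule
\end{tabular}
\medskip
\caption{Tangency arcs of $\pi_2$ with irreducible isotropy, and their extremal type on spheres. Here $\phi$ is the golden ratio, so that $\phi^{12}+\phi^{-12}=322$.}\label{table:axes}
\end{table}

\subsection{Groups with unbranched diagram}
\begin{prop}\label{prop:linear}
The groups $A_n$, $B_n$, $I_2(m)$, $H_3$, $F_4$ and $H_4$ have regular systems of basic invariants.
\end{prop}
\begin{proof}
With $\pi_1=\|x\|^2$, condition (a) holds, and so does (b) for flats of dimension $1$ or $n$. This settles $I_2(m)$.

For $A_n$ and $B_n$ we use power sums. A flat is parametrized by the values $z_i$ of its blocks of equal coordinates (up to sign, and omitting the zero block, for $B_n$). The Jacobian is a nonzero multiple of $\prod_{i<j}(z_i-z_j)$ for $A_n$, and of $\prod_iz_i\prod_{i<j}(z_i^2-z_j^2)$ for $B_n$. In both cases this is $Q_X$.

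For the other groups we compare degrees in \eqref{eq:div}. The numbers $\deg Q_X$ are known \cite{os}, see also \cite[Appendix C]{ot}. For a mirror they are $6$, $13$ and $31$ in types $H_3$, $F_4$ and $H_4$. For a two-dimensional flat of $F_4$ the number is $4$ if the pointwise stabilizer is $B_2$, and $6$ otherwise. For a two-dimensional flat of $H_4$ it is $10$ if the pointwise stabilizer is $I_2(5)$, and $12$ otherwise.

\emph{Mirrors.} Here $\Jac_X(\pi_1,\dots,\pi_{n-1})$ is homogeneous of degree $\sum_{i<n}(d_i-1)=\deg Q_X$, so it suffices to show that it is not identically zero. A Coxeter element has a complex eigenvector $w$ with eigenvalue a primitive $d_n$-th root of unity, lying on no complexified mirror \cite[Chapter 3]{humphreys}. Then $\pi_i(w)=0$ for $i<n$, and $\pi_n(w)\ne0$. Since $\pi$ separates complex orbits, every common zero of $\pi_1,\dots,\pi_{n-1}$ is a multiple of a translate of $w$. So these $n-1$ forms have no common zero on the complexification of $X$ other than the origin. They are thus algebraically independent on $X$, and their Jacobian is nonzero.

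\emph{Planes in $F_4$ and $H_4$.} In polar coordinates on $X$ we have $\Jac_X(\pi_1,\pi_2)=2\,\partial_\theta\pi_2$, of degree $d_2$. Number the nodes along the diagram, with $\{1,2,3\}$ of type $H_3$ in $H_4$. In both groups the subsets $\{1,4\}$ and $\{1,3\}$ are conjugate. In $H_4$, so are $\{2,4\}$ and $\{1,4\}$, and also $\{3,4\}$ and $\{2,3\}$. So every parabolic subgroup of rank two is conjugate into one of the groups $W_v$ in Table~\ref{table:axes}. Hence $X$ contains a strict local extremum of $\pi_2$ on the sphere, and $\partial_\theta\pi_2\not\equiv0$. This proves (b) when $\deg Q_X=d_2$.

In the two remaining cases, $W$ contains $B_2\times B_2$, respectively $I_2(5)\times I_2(5)$ and $-1$, acting on $X\oplus X^\perp$. So $\pi_2|_X$ is invariant under a rotation of order $q=4$, respectively $q=10$. As $d_2<2q$, on the unit circle $\pi_2=a+b\cos(q\theta-\theta_0)$ with $b\ne0$. The derivative has exactly $2q$ zeros, all simple. Since $\deg Q_X=q$, the factor $Q_X$ accounts for all of them, and (b) follows.
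\end{proof}

\subsection{The groups $D_n$}\label{sec:dn}
Let $n\ge4$. We use the notation of Example~\ref{exam:dn} and write $s=(s_1,\dots,s_{n-1})$. Fix $R>0$. Throughout this subsection we work in the region $s_1\le R$, and constants depend only on $n$ and $R$.

The idea is to fix $e$ first, although it is not the invariant of lowest degree. For $E\ge0$ let
\[
\Sigma_E=\{s(x)~|~e(x)^2=E,\ s_1(x)\le R\}\subseteq\RR^{n-1}.
\]

\begin{lemma}\label{lem:slice}
There is a constant $K\ge1$, independent of $E$, such that any $a,b\in\Sigma_E$ are joined in $\Sigma_E$ by a path of length at most $K\|a-b\|$.
\end{lemma}
\begin{proof}
The set $\Sigma_0$ is the part of the orbit space of $B_{n-1}$ where $s_1\le R$. Proposition~\ref{prop:tower} applies to it as in Corollary~\ref{cor:reg}.

For $E>0$, substitute $x_i^2=E^{1/n}\exp(u_i)$ with $\sum u_i=0$. Then $s_1,\dots,s_{n-1}$ become analytic definable functions on this hyperplane, invariant under $S_n$. We check that they form a regular system. The function $s_1$ is proper and strictly convex with its minimum at $u=0$, which gives (a). We may assume that this minimum is less than $R$, since otherwise $\Sigma_E$ has at most one point.

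A flat $X$ of dimension $k$ has $k+1$ blocks of equal coordinates. Let their sizes be $m_0,\dots,m_k$ and their values $z_0,\dots,z_k$, and put $w_i=E^{1/n}\exp(z_i)$. On $X$,
\[
\sum_{i=0}^km_i\,dz_i=0,\qquad ds_j=j\sum_{i=0}^km_iw_i^j\,dz_i .
\]
So $\Jac_X(s_1,\dots,s_k)$ is a nonzero multiple of $\prod_{i<j}(w_i-w_j)$. Each quotient $(w_i-w_j)/(z_i-z_j)$ extends to a positive continuous function, which gives (b).

To find $\lambda$, write $\prod_{i=0}^k(w-w_i)=w^{k+1}-\sum_{j=0}^k\mu_jw^j$. For $k<n-1$, the displayed formulae give
\[
ds_{k+1}=\sum_{j=1}^k\frac{k+1}{j}\,\mu_j\,ds_j\qquad\text{on }X.
\]
Since $0<w_i\le R$, the $\mu_j$ are bounded independently of $E$. Now apply Proposition~\ref{prop:tower}(1).
\end{proof}

Let $\Omega^+$ and $\Omega^-$ be the parts of $\Omega\cap\{s_1\le R\}$ on which $e\ge0$ and $e\le0$.

\begin{lemma}\label{lem:half}
Any $a,b\in\Omega^+$ are joined in $\Omega^+$ by a path of length $O(\|a-b\|)$. The same holds for $\Omega^-$.
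\end{lemma}
\begin{proof}
The map $e\mapsto-e$ exchanges the two halves, so we consider $\Omega^+$. The functions $(s,e^2)$ are basic invariants of $B_n$, and $(s,e)\mapsto(s,e^2)$ is Lipschitz on bounded sets. By Propositions~\ref{prop:tower} and~\ref{prop:linear}, the images of $a$ and $b$ are joined in the orbit space of $B_n$, within $s_1\le R$, by a path of length $\ell=O(\|a-b\|)$. Write it as $(P(t),E(t))$, parametrized by arc length $t\in[0,\ell]$. We may assume $E(0)\le E(\ell)$.

Taking the square root of $E$ could make this path much longer. To prevent that, we first make $E$ monotone. Put
\[
\tilde E(t)=\min\Bigl\{E(\ell),\ \max_{t'\le t}E(t')\Bigr\}.
\]
This function is continuous and nondecreasing, and agrees with $E$ at $0$ and $\ell$. It is locally constant on the open set $\{\tilde E\ne E\}$. Thus, on each component $(t_1,t_2)$ of that set, $\tilde E$ has a constant value $E_*=E(t_1)=E(t_2)$.

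On each such interval, replace $P$ by a constant speed path in $\Sigma_{E_*}$ from $P(t_1)$ to $P(t_2)$, as provided by Lemma~\ref{lem:slice}. Its length is at most $K(t_2-t_1)$. The resulting map $\tilde P$ is therefore $K$-Lipschitz on $[0,\ell]$, and $\tilde P(t)\in\Sigma_{\tilde E(t)}$ for all $t$. So $(\tilde P,\tilde E^{1/2})$ is a path in $\Omega^+$ between $a$ and $b$. Its last coordinate is monotone, and so its length is at most $K\ell+\|a-b\|$.
\end{proof}

\begin{prop}\label{prop:dn}
For $n\ge4$, the orbit space of $D_n$ is $(n/4)$-regular.
\end{prop}
\begin{proof}
Put $\delta=\|a-b\|$. Since $\delta$ is bounded and $n\ge4$, we have $\delta=O(\delta^{4/n})$. By Lemma~\ref{lem:half} we may thus assume that $a\in\Omega^+$ and $b\in\Omega^-$. Then $|e|\le\delta$ at both points.

Write $a=\pi(x)$ with $|x_1|\ge\dots\ge|x_n|$, and let $q=x_{n-1}x_n$. Then $|q|\le|e(x)|^{2/n}\le\delta^{2/n}$. Rotate the pair $(x_{n-1},x_n)$, keeping the other coordinates fixed, so that $q$ moves monotonically to $0$. The sum $x_{n-1}^{2j}+x_n^{2j}$ is a polynomial in $q^2$ and in $x_{n-1}^2+x_n^2$, and the latter is constant during the rotation. So each $s_j$ has total variation $O(\delta^{4/n})$, while $e$ moves monotonically to $0$.

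This joins $a$ to a point $a'$ with $e=0$ by a path of length $O(\delta^{4/n})$. Join $b$ to $b'$ in the same way. Both $a'$ and $b'$ lie in $\Omega^+$, and $\|a'-b'\|=O(\delta^{4/n})$. Lemma~\ref{lem:half} supplies the rest of the path.
\end{proof}

\subsection{The groups $E_6$, $E_7$ and $E_8$}
\begin{prop}\label{prop:e}
The groups $E_6$, $E_7$ and $E_8$ have disconnected Vandermonde varieties of degrees $6$, $6$ and $8$, respectively.
\end{prop}
\begin{proof}
For $E_7$, Table~\ref{table:axes} gives two vertices $v,v'$ of the spherical simplex $C\cap\{\|x\|=1\}$ that are strict local maxima of $\pi_2$, with $\pi_2(v)<\pi_2(v')$. The point $v$ is isolated in its level set. The simplex with $v$ removed is connected, and on it $\pi_2$ takes values both below and above $\pi_2(v)$. So the level set has a second point, and is disconnected. For $E_8$, apply the same argument to the two local minima.

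For $E_6$ we work near an axis with isotropy $D_5$. In coordinates $(t,y)\in\RR\times\RR^5$ adapted to it, the weights of the $27$-dimensional representation are
\[
4t,\qquad -2t\pm y_i,\qquad t+\tfrac12(\pm y_1\pm\dots\pm y_5),
\]
the last with an even number of minus signs. Let $P_k$ be the sum of their $k$th powers, and put $S=\sum y_i^2$ and $T=\sum y_i^4$. Expanding gives
\begin{align*}
P_2&=72t^2+6S,\\
P_5&=720t^5-120t^3S+15tS^2-30tT+O(\|y\|^5),\\
P_6&=4752t^6+540t^4S+45t^2S^2+90t^2T+O(\|y\|^5).
\end{align*}
Let $U$ be a small $D_5$-invariant neighborhood of $(1,0)$ in the sphere $P_2=72$, so that $U/D_5$ is an open subset of the quotient of the sphere by $W$. On $U$ we have $t^2=1-S/12$, and hence
\begin{align*}
P_5&=720-270S+O(\|y\|^4),\\
P_6-\tfrac{12}{5}P_5&=3024+\kappa S^2+162\,T+O(\|y\|^5)
\end{align*}
for some constant $\kappa$. In particular $P_5$ and $P_6$ are nonconstant on the sphere, and we may take $P_2,P_5,P_6$ as $\pi_1,\pi_2,\pi_3$.

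For small $\rho>0$, the set $U\cap\{P_5=720-270\rho^2\}$ is a compact radial graph $y=\rho(1+O(\rho^2))z$ over the unit vectors $z\in\RR^5$. On it,
\[
P_6=\kappa'(\rho)+162\rho^4\Bigl(\sum z_i^4+O(\rho)\Bigr),
\]
where $\kappa'(\rho)$ does not depend on $z$. The sum $\sum z_i^4$ equals $1/5$ at the center of each orthant, and is at least $1/4$ if some $z_i$ vanishes. So for small $\rho$ the subset on which $P_6=\kappa'(\rho)+162\rho^4\cdot\frac9{40}$ meets every open orthant and no coordinate hyperplane. The sign of the $D_5$-invariant $y_1\cdots y_5$ splits its image in $U/D_5$ into two nonempty compact parts. Both are open in the corresponding Vandermonde variety of degree $6$.
\end{proof}

\subsection{Classification}
\begin{proof}[Proof of Theorem~\ref{thm:class}]
Clearly (2) implies (3), and (1) implies (3) by Lemma~\ref{lem:scale}. For $D_n$ with $n\ge5$, the Vandermonde variety of degree $4$ through $(1,\dots,1)$ consists of the two points $(1,\dots,1,\pm1)$. Together with Proposition~\ref{prop:e}, this shows that (3) implies (4).

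Assume (4). If $W\ne D_4$, then (1) and (2) follow from Proposition~\ref{prop:linear} and Corollary~\ref{cor:reg}. For $D_4$, Proposition~\ref{prop:dn} gives (1), and hence (3). The degrees of $D_4$ are $2,4,4,6$. A Vandermonde variety of degree less than $4$ is a simplex or a point. One of degree at least $4$ is embedded in $\RR$ by $\pi_4$, and so, being connected, is an interval or a point. This gives (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The statement on $D_n$ combines Example~\ref{exam:dn} and Proposition~\ref{prop:dn}. The degrees of $E_6$ are $2,5,6,8,9,12$, so Proposition~\ref{prop:e} and Lemma~\ref{lem:scale} give $p(E_6)\ge8/6$.

For $W=E_n$ with $n=7,8$, choose $x$ with $W_x=D_{n-1}$. Let $\pi'$ consist of the linear coordinate along $x$ and the basic invariants of $D_{n-1}$ on $x^\perp$. Then $\pi=\Psi\circ\pi'$ for a polynomial map $\Psi$. By the chain rule, $(\det D\Psi)\circ\pi'$ is a nonzero multiple of the product of the positive roots that do not vanish at $x$. So $\Psi$ is a local diffeomorphism at $\pi'(x)$. It carries a neighborhood of $\pi'(x)$ in $\pi'(V)$ onto a neighborhood of $\pi(x)$ in $\Omega$.

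The set $\pi'(V)$ is the product of $\RR$ with the orbit space of $D_{n-1}$, and the pairs $a_t^\pm$ of Example~\ref{exam:dn} tend to the origin of the second factor. Their images under $\Psi$ show that $p(E_n)\ge(n-1)/4$.
\end{proof}

\end{document}
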